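# A short proof of the robust mean semi-deviation portfolio rule under distribution and mean return ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pınar and Paç found the portfolio that minimizes the worst-case expected squared shortfall below a target exceeding the riskless return. In their model short sales are allowed, the covariance matrix is known and positive definite, the mean lies in an ellipsoid shaped by that matrix, and the distribution is otherwise arbitrary. We give a short, self-contained proof of their rule, including uniqueness. A variance computation bounds the risk of the proposed portfolio from above, and a distribution with an atom bounds the risk of every portfolio from below. No projection theorem, scalar worst-case formula or Lagrange multiplier is needed. The same proof covers lower partial moments of all orders $0<m\le 2$. For a positive gross riskless return, the multi-period rule follows by induction.

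*MSC:* 91G10, 91B30, 90C90

*Keywords:* Portfolio choice; Lower partial moments; Distributional robustness; Ellipsoidal uncertainty; Chebyshev inequalities

## 1. Introduction

This note gives an elementary proof of the main result of Pınar and Paç [1, Theorem 3], a closed-form rule for minimizing the second lower partial moment when both the distribution and the mean of returns are ambiguous. The other three theorems of [1] follow from the same argument.

The established approach to such problems has three stages. First, the projection property of Popescu [2] reduces the inner maximization to a scalar moment problem. Next, the scalar problem is solved for every mean and variance, as was done by Jagannathan [3] for order one and by Chen, He and Zhang [4] for order two. Finally, the resulting expression is minimized over portfolios. The proof in [1] takes the first two stages from [4] and carries out the third by solving the KKT system of a conic program. The problem is also treated in the thesis [5], and the same scalar formulas underlie the recent work of Cai and Song [6]. The third stage can be shortened with the Cauchy–Schwarz inequality, but a complete proof along these lines must still establish the first two.

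We avoid all three stages, because we evaluate the worst-case risk of only one portfolio. Let $\theta$ be the maximal Sharpe ratio under the least favourable mean, and suppose for the moment that $\theta>0$. The moment information allows *every risky asset to earn exactly the riskless return* on an event of probability $1/(1+\theta^2)$. On that event all portfolios have the same shortfall, which gives a lower bound on the risk. One variance computation shows that the rule of [1] meets this bound. Moving the atom slightly shows that no other portfolio does.

The ingredients are classical. The mass that can be placed at a given point is the extremal case of the multivariate Chebyshev inequality of Marshall and Olkin [7], and our upper bound uses the shifted square from the usual proof of Cantelli's inequality. The least favourable mean and the reduced Sharpe ratio are familiar from robust mean–variance analysis; see [8–10]. Our contribution is to combine them into a direct proof of optimality and uniqueness, which we have not seen elsewhere. None of the cited results is assumed in the proofs.

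Section 2 treats a single period and recovers Theorems 1 and 3 of [1]. Section 3 treats multiple periods and recovers Theorems 2 and 4. Section 4 concludes.

## 2. Lower partial moments under distribution and mean return ambiguity: single period

There are $n$ risky assets with return vector $\xi$ and covariance matrix $\Gamma\succ0$, and a riskless asset with return $R$. We write $\xi\sim(\mu,\Gamma)$ if $\xi$ has any distribution on $\mathbb R^n$ with mean $\mu$ and covariance $\Gamma$. Let $e$ be the vector of ones, and put

$$\langle u,v\rangle=u^T\Gamma^{-1}v,\qquad \|u\|=\langle u,u\rangle^{1/2}.$$

Given a target $r$, a nominal mean $\mu_{\rm nom}$ and $\epsilon\ge0$, the problem is

$$\min_{x^Te+y=1}\ \ \sup_{\xi\sim(\bar\mu,\Gamma),\ \|\bar\mu-\mu_{\rm nom}\|\le\sqrt\epsilon}\ \mathbb E\big[(r-x^T\xi-yR)_+^m\big].$$

Put $\eta=\xi-Re$, $\tilde r=r-R$ and $\mu^*=\mu_{\rm nom}-Re$. After eliminating $y$, we must minimize

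$$F(x)=\sup_{\eta\sim(\mu,\Gamma),\ \mu\in U}\mathbb E\big[(\tilde r-x^T\eta)_+^m\big],\qquad U=\{\mu:\|\mu-\mu^*\|\le\sqrt\epsilon\}, \tag{1}$$

over $x\in\mathbb R^n$. Define

$$H=\|\mu^*\|^2,\qquad \theta=(\sqrt H-\sqrt\epsilon)_+,\qquad \nu=\frac{\theta}{\sqrt H}\,\mu^*\quad(\nu=0\text{ if }H=0). \tag{2}$$

**Theorem 1.** *Let $\Gamma\succ0$, $\tilde r>0$, $\epsilon\ge0$ and $0<m\le2$. Then $F$ has the unique minimizer*

$$x^*=\frac2m\,\frac{\tilde r}{1+\theta^2}\,\Gamma^{-1}\nu,\qquad\text{and}\qquad F(x^*)=\frac{\tilde r^{\,m}}{1+\theta^2}.$$

**Proof.** By rescaling $x$ we may assume $\tilde r=1$. From (2) we have $\|\nu\|=\theta$ and $\|\nu-\mu^*\|=\sqrt H-\theta\le\sqrt\epsilon$, so $\nu\in U$.

*Upper bound.* Let $\eta\sim(\mu,\Gamma)$ with $\mu\in U$. The variable $Y=\langle\nu,\eta\rangle$ has variance $\theta^2$, and by Cauchy–Schwarz

$$\mathbb EY=\langle\nu,\mu^*\rangle+\langle\nu,\mu-\mu^*\rangle\ge\theta\sqrt H-\theta\sqrt\epsilon=\theta^2 .$$

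For real $u$ we have $(1-\frac2m u)_+^m\le(1-u)_+^2$. Indeed, where the left side is nonzero, this is Bernoulli's inequality $1-\frac2m u\le(1-u)^{2/m}$. Taking $u=Y/(1+\theta^2)$ gives

$$\mathbb E\big[(1-x^{*T}\eta)_+^m\big]\le\frac{\mathbb E\big[(1+\theta^2-Y)_+^2\big]}{(1+\theta^2)^2}\le\frac{\mathbb E\big[(1+\mathbb EY-Y)^2\big]}{(1+\theta^2)^2}=\frac1{1+\theta^2}. \tag{3}$$

*Lower bound.* Fix $z\in\mathbb R^n$ and put $v=\nu-z$. Take $0<p<1/(1+\|v\|^2)$ and $q=1-p$. Then $p\|v\|^2<q$, so the matrix $q\Gamma-pvv^T$ is positive definite, by the Cauchy–Schwarz inequality $(w^Tv)^2\le\|v\|^2\,w^T\Gamma w$. Let $G$ be Gaussian with this covariance and with mean $v$, so that $\mathbb E[GG^T]=q(\Gamma+vv^T)$. Using a coin independent of $G$, set

$$\eta=\begin{cases}z&\text{with probability }p,\\ z+G/q&\text{with probability }q.\end{cases} \tag{4}$$

This vector has mean $z+v=\nu\in U$ and covariance $\mathbb E[GG^T]/q-vv^T=\Gamma$. Hence $F(x)\ge p\,(1-x^Tz)_+^m$. Letting $p$ increase to its bound, we obtain

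$$F(x)\ \ge\ g_x(z):=\frac{(1-x^Tz)_+^m}{1+\|z-\nu\|^2}\qquad\text{for all }x,z\in\mathbb R^n. \tag{5}$$

Since $g_x(0)=1/(1+\theta^2)$ for every $x$, (3) and (5) show that $x^*$ is optimal and has the stated value.

*Uniqueness.* If $x$ is optimal, then $F(x)=g_x(0)$, so by (5) the point $z=0$ maximizes $g_x$. This function is positive and smooth near $0$. Therefore

$$0=\nabla\log g_x(0)=-mx+\frac{2\,\Gamma^{-1}\nu}{1+\theta^2},$$

that is, $x=x^*$. $\square$

To recover Theorem 3 of [1], take $m=2$. If $\epsilon\ge H$, then $\nu=0$ and only the riskless asset is held. If $\epsilon<H$, then $H-\epsilon=\theta(\sqrt H+\sqrt\epsilon)$, and so

$$x^*=\frac{\tilde r\,\theta}{\sqrt H\,(1+\theta^2)}\,\Gamma^{-1}\mu^*=\frac{\tilde r(\sqrt H+\sqrt\epsilon)(H-\epsilon)}{\sqrt H\,\big[(\sqrt H+\sqrt\epsilon)^2+(H-\epsilon)^2\big]}\,\Gamma^{-1}\mu^*, \tag{6}$$

which is the formula stated there. For $\epsilon=0$ we have $\nu=\mu^*$ and $\theta^2=H$, and the choices $m=1,2$ give the two parts of Theorem 1 of [1]. The case $m=1$, $\epsilon>0$, which was left open in the conclusion of [1], is included as well: its optimal risky position is twice (6).

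The restriction $m\le2$ cannot be dropped. Inequality (5) holds for every $m>0$. If $m>2$ and $x\ne0$, then taking $z=-\lambda x$ with $\lambda\to\infty$ gives $F(x)=\infty$.

## 3. The multi-period rule under distribution and mean return ambiguity

Consider $T$ periods, a gross riskless return $R>0$ and a terminal target $r$. Period $t$ has data $\Gamma_t\succ0$, $\mu^t_{\rm nom}$ and $\epsilon_t\ge0$. These define $\mu_t^*$, $U_t$, $H_t$, $\theta_t$ and $\nu_t$ as in Section 2, with the norm determined by $\Gamma_t$. An investor who starts a period with wealth $w$ and holds the risky position $x$ ends it with wealth $Rw+x^T\eta$. The adjustable robust problem, posed in [1] for $m=2$, is thus the recursion

$$V_{T+1}(w)=(r-w)_+^m,\qquad V_t(w)=\min_{x\in\mathbb R^n}\ \sup_{\eta\sim(\mu,\Gamma_t),\ \mu\in U_t}\mathbb E\big[V_{t+1}(Rw+x^T\eta)\big]. \tag{7}$$

For $0<m\le2$, we show by backward induction that

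$$V_t(w)=c_t\,(r-R^{T-t+1}w)_+^m,\qquad c_t=\prod_{s=t}^T\frac1{1+\theta_s^2}. \tag{8}$$

This holds for $t=T+1$, with $c_{T+1}=1$. If it holds for $t+1$, then

$$V_{t+1}(Rw+x^T\eta)=c_{t+1}R^{m(T-t)}\,(\tilde r_t-x^T\eta)_+^m,\qquad \tilde r_t=\frac r{R^{T-t}}-Rw .$$

Up to a positive factor, the period $t$ objective is therefore (1) with excess target $\tilde r_t$. If $\tilde r_t>0$, Theorem 1 gives its minimum and its unique minimizer. If $\tilde r_t\le0$, then $x=0$ has zero risk, while any $x\neq0$ has positive risk, as we see from (4) with $z$ chosen so that $x^Tz<\tilde r_t$. In both cases

$$V_t(w)=c_{t+1}R^{m(T-t)}\,\frac{(\tilde r_t)_+^m}{1+\theta_t^2},$$

which is (8). We have proved the following.

**Theorem 2.** *Let $R>0$ and $0<m\le2$, and let $\Gamma_t\succ0$ and $\epsilon_t\ge0$ for $t=1,\dots,T$. The value functions of (7) are given by (8). For every wealth $W_{t-1}\in\mathbb R$ at the start of period $t$, the unique optimal risky position is*

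$$x_t^*=\frac2m\,\frac{(r-W_{t-1}R^{T-t+1})_+}{R^{T-t}(1+\theta_t^2)}\,\Gamma_t^{-1}\nu_t .$$

For $m=2$, $r>W_{t-1}R^{T-t+1}$ and $\epsilon_t<H_t$, the identity (6) turns this into Theorem 4 of [1]. Taking $\epsilon_t=0$ instead gives Theorem 2 of [1].

The derivation in [1] substitutes the single-period formula into the objective at all wealth levels, including those at which the target is already secured. This produces an additional two-sided quadratic term, for which a further moment bound [1, Lemma 1] is invoked. The value at those wealth levels is in fact zero. The value function therefore keeps its form from one period to the next, and no further bound is needed.

## 4. Conclusion

The single-period rules of [1] follow from the two inequalities (3) and (5). Evaluating (5) at the origin proves optimality, and differentiating there proves uniqueness and produces the formula for the portfolio. The argument is the same for all orders $0<m\le2$ and all ambiguity radii, and the dynamic rules follow by iteration. It does use the riskless asset and the unrestricted support of returns, both of which are part of the model of [1].

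## References

[1] M.Ç. Pınar, A.B. Paç, Mean semi-deviation from a target and robust portfolio choice under distribution and mean return ambiguity, Journal of Computational and Applied Mathematics 259 (2014) 394–405.

[2] I. Popescu, Robust mean–covariance solutions for stochastic optimization, Operations Research 55 (1) (2007) 98–112.

[3] R. Jagannathan, Minimax procedure for a class of linear programs under uncertainty, Operations Research 25 (1) (1977) 173–177.

[4] L. Chen, S. He, S. Zhang, Tight bounds for some risk measures, with applications to robust portfolio selection, Operations Research 59 (4) (2011) 847–865.

[5] A.B. Paç, Robust portfolio optimization with risk measures under distributional uncertainty, Ph.D. Thesis, Bilkent University, 2016.

[6] J. Cai, Z. Song, Robust enhanced index tracking portfolio selection under distributional uncertainty, arXiv:2610.04221, 2026.

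[7] A.W. Marshall, I. Olkin, Multivariate Chebyshev inequalities, Annals of Mathematical Statistics 31 (4) (1960) 1001–1014.

[8] L. Garlappi, R. Uppal, T. Wang, Portfolio selection with parameter and model uncertainty: a multi-prior approach, Review of Financial Studies 20 (1) (2007) 41–81.

[9] S.-J. Kim, S. Boyd, Two-fund separation under model mis-specification, Working paper, Stanford University, 2008.

[10] M.Ç. Pınar, On robust mean-variance portfolios, Optimization (2016), doi:10.1080/02331934.2015.1132216.
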